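\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Pib}{\boldsymbol{\Pi}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\R}[1]{\mathbb{R}^{#1}}
\newcommand{\Dfrak}{\mathfrak{D}}
\newcommand{\Pfrak}{\mathfrak{P}}
\newcommand{\Hfrak}{\mathfrak{H}}
\newcommand{\Ifrak}{\mathfrak{I}}
\newcommand{\Tfrak}{\mathfrak{T}}
\newcommand{\Vfrak}{\mathfrak{V}}
\newcommand{\Ncal}{\mathcal{N}}
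\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Sample Complexity of $\ell_p$-Penalized Dictionary Learning:\\
Saturation in the Number of Atoms and Nearly Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dictionary of $d$ unit norm atoms in $\R{m}$ is commonly learned from $n$ samples by minimizing an empirical cost with penalty $\|\al/\lambda\|_p^q$. The standard estimate for the uniform deviation of this cost from its expectation is $\sqrt{md/n}$, times logarithmic factors that are unbounded in $\lambda$. We determine the worst-case order of this deviation for all $p,q>0$. For $d\ge m$ it is $\sqrt{md_*/n}$, where $d_*=d$ for $p\le1$, $d_*=\min\{d,m^{p/(2p-2)}\}$ for $1<p<2$, $d_*=1$ for $p=2$, and $d_*=m$ for $p>2$. Thus, for $p>1$, the sample complexity saturates as atoms are added. The upper bounds do not depend on $\lambda$. The lower bounds match them up to logarithms and a factor $m^{o(1)}$ for all $\lambda$ above an explicit threshold, with $d$ subexponential in $m$ if $p\le1$.
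\end{abstract}

\noindent\textbf{Index Terms:} dictionary learning, sample complexity, overcomplete dictionaries, lower bounds

\section{Introduction}

In the synthesis model a signal $\x\in\R{m}$ is approximated by $\Db\al$, where the columns of the dictionary $\Db\in\R{m\times d}$ are called atoms and the coefficients $\al\in\R{d}$ are penalized. Given training signals $\Xb=[\x_1,\ldots,\x_n]$, a dictionary is learned by solving
\begin{equation}\label{eq:problem}
\min_{\Db\in\Dfrak}\ \min_{\al_1,\ldots,\al_n}\ \frac1n\sum_{i=1}^n\Big(\tfrac12\|\x_i-\Db\al_i\|_2^2+\|\al_i/\lambda\|_p^q\Big).
\end{equation}
Here $0<p,q,\lambda<\infty$, and $\Dfrak$ is the set of $m\times d$ matrices with columns of unit Euclidean norm. Algorithms for problems of this type include \cite{OF,AEB}. The signals are drawn independently from an unknown distribution in the class $\Pfrak$ of all distributions on the Euclidean unit ball. We ask how many of them are needed before the empirical cost is close to its expectation for all dictionaries at once.

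Seibert, Kleinsteuber, Gribonval, Jenatton and Bach \cite{source}, building on \cite{GJBKS}, bound the uniform deviation by a multiple of
\begin{equation}\label{eq:old}
\sqrt{\frac{md\,\max\{\log L,1\}\,\log n}{n}},\qquad L\coloneqq\lambda\, d^{(1-1/p)_+},
\end{equation}
where $(s)_+=\max\{s,0\}$. We show that the dependence on $\lambda$ can be removed, and that the parameter count $md$ is in general not the right quantity. With $k\coloneqq\min\{m,d\}$ and $p'\coloneqq p/(p-1)$, it has to be replaced by $kd_*$, where
\begin{equation}\label{eq:dstar}
d_*\coloneqq\begin{cases}
d, & 0<p\le1,\\
\min\{d,k^{p'/2}\}, & 1<p<2,\\
1, & p=2,\\
k, & 2<p<\infty.
\end{cases}
\end{equation}
Theorem~\ref{thm:main} bounds the deviation by $\sqrt{kd_*/n}$ up to logarithms, uniformly in $\lambda$. It also shows that this rate is attained up to a factor $k^{o(1)}$.

Other earlier bounds mostly concern constrained coefficients. Those of Maurer and Pontil \cite{MP} can be made independent of $m$, but are polynomial in $d$ and in the size of the coefficients. Vainsencher et al.\ \cite{VMB} and Liu et al.\ \cite{LTX} obtain bounds of the form \eqref{eq:old} with a sum of logarithms in place of the product. Parameter counting also underlies the later estimates in \cite{SYZ,LOSC}. All of these grow at least like $\sqrt d$. We are not aware of a previous bound for \eqref{eq:problem} that has the rate $n^{-1/2}$ up to logarithms and remains informative as $d\to\infty$.

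Our upper bounds use the embedding theory for subspaces of $L_r$ \cite{BLM,LT,Tal}, and the idea from \cite{MP} of splitting off an isometry. The exponent $1+\max\{1,p'/2\}$ also occurs in work of Li, Wang and Woodruff \cite{LWW} on the number of bits needed to store such a subspace. A storage bound does not imply a sample complexity bound, and for $p=2$ the two exponents indeed differ. Our lower bound uses the classical local decoder for Reed--Muller codes \cite{Yek} and the description of switching networks by potentials, as in span programs \cite{KW}. Error-correcting codes were used in a different way in lower bounds for stochastic convex optimization by Feldman \cite{Fel}.

\section{Problem Statement \& Notation}

We write matrices and vectors in boldface and sets in blackletter. The letter $C$ denotes a positive constant that depends only on $p$ and $q$ and may change from one occurrence to the next. The cost of a signal and the empirical cost are
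\[
f_\x(\Db)\coloneqq\min_{\al\in\R{d}}\ \tfrac12\|\x-\Db\al\|_2^2+\|\al/\lambda\|_p^q,
\qquad F_\Xb(\Db)\coloneqq\frac1n\sum_{i=1}^nf_{\x_i}(\Db).
\]
The quantity to be estimated is
\[
\Phi_\Xb\coloneqq\sup_{\Db\in\Dfrak}\big|F_\Xb(\Db)-\EE_{\x\sim\PP}f_\x(\Db)\big|\in[0,\tfrac12].
\]

It is convenient to absorb $\lambda$ into the dictionary. For an arbitrary real matrix $\Bb$ and $\|\x\|_2\le1$ let
\begin{equation}\label{eq:h}
h_\Bb(\x)\coloneqq\max_{\al}\ \langle\x,\Bb\al\rangle-\tfrac12\|\Bb\al\|_2^2-\|\al\|_p^q ,
\end{equation}
so that $f_\x(\Db)=\frac12\|\x\|_2^2-h_{\lambda\Db}(\x)$. We equip $\Hfrak(k,d)\coloneqq\{h_\Bb:\Bb\in\R{k\times d}\}$ with the supremum norm on the unit ball of $\R{k}$, and denote its covering numbers by $\Ncal_\epsilon(k,d)$. No bound on $\Bb$ is imposed.

\section{Sample Complexity Results}

Sections~\ref{sec:cover} and~\ref{sec:prob} prepare the upper bound by covering the cost functions instead of the dictionaries. Sections~\ref{sec:constraint}--\ref{sec:store} prepare the lower bound by constructing dictionaries that store almost $k$ bits in each of almost $d_*$ atoms. The two parts are combined in Section~\ref{sec:main}.

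\subsection{Lipschitz Property and Covering Numbers}\label{sec:cover}

Comparison with $\al=\mathbf0$ shows that $0\le h_\Bb\le\frac12$, and that every maximizer in \eqref{eq:h} satisfies
\begin{equation}\label{eq:apriori}
\|\al\|_p\le1,\qquad\|\Bb\al\|_2\le2 .
\end{equation}
In particular, $h_\Bb$ is $2$-Lipschitz on the unit ball.

\begin{lemma}\label{lem:compare}
Let $0<\epsilon\le1$. Suppose that for every $\al$ satisfying \eqref{eq:apriori} there is $\al'$ with $\|\Bb'\al'-\Bb\al\|_2\le\epsilon$ and $\|\al'\|_p^q\le\|\al\|_p^q+\epsilon$. Then $h_\Bb\le h_{\Bb'}+5\epsilon$.
\end{lemma}
\begin{proof}
The map $\y\mapsto\langle\x,\y\rangle-\frac12\|\y\|_2^2$ is $4$-Lipschitz on the ball of radius $3$. Apply the hypothesis to a maximizer.
\end{proof}

\begin{proposition}\label{prop:cover}
For all positive integers $k,d$ and $0<\epsilon\le1$,
\[
\log\Ncal_\epsilon(k,d)\le Ckd\log\big(2kd^{(1-1/p)_+}/\epsilon\big).
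\]
\end{proposition}
\begin{proof}
Let $\Bb$ have rank $j\ge1$. Select $j$ columns that span a parallelepiped of maximal $j$-dimensional volume, and collect them in $\Bb_0$. By Cramer's rule, $\Bb=\Bb_0\mathbf W$, where the entries of $\mathbf W$ lie in $[-1,1]$ and the selected columns of $\mathbf W$ form the identity. Obtain $\Bb_1$ from $\Bb_0$ by replacing each singular value $s$ by $\min\{s,R\}$, and put $\Bb'=\Bb_1\mathbf W$. The matrices $\Bb_0$ and $\Bb_1$ have the same range, and their pseudoinverses differ by at most $1/R$ in spectral norm.

Let $\al$ satisfy \eqref{eq:apriori} and put $\y=\Bb\al$. Define $\al'$ by adding $(\Bb_1^+-\Bb_0^+)\y$ to the selected coordinates of $\al$. Then $\mathbf W\al'=\Bb_1^+\y$, so that
\[
\Bb'\al'=\y,\qquad\|\al'-\al\|_p\le2k^{1/p}/R .
\]
The function $\|\cdot\|_p^{\min\{p,1\}}$ is subadditive, and positive powers are H\"older continuous on $[0,2]$. Hence a choice $R=(2k/\epsilon)^C$ ensures $\|\al'\|_p^q\le\|\al\|_p^q+\epsilon$. The same argument applies with $\Bb$ and $\Bb'$ exchanged, so $\|h_\Bb-h_{\Bb'}\|_\infty\le5\epsilon$.

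The columns of $\Bb'$ lie in the ball of radius $R\sqrt k$. Round them to a net of this ball with mesh $\epsilon d^{-(1-1/p)_+}$. Since $\|\al\|_1\le d^{(1-1/p)_+}\|\al\|_p$, Lemma~\ref{lem:compare} shows that this costs another $5\epsilon$. The rounding step also covers $\Bb=\mathbf0$. There are at most $(3R\sqrt k\,d^{(1-1/p)_+}/\epsilon)^{kd}$ rounded matrices. Rescaling $\epsilon$ gives the claim.
\end{proof}

For $p>1$ the number of columns can be reduced as well. We use the following known theorem. \emph{Let $1<r<\infty$ and $0<\epsilon\le\frac12$. Every subspace of $L_r$ of dimension at most $k$ admits a linear map $T$ into $\ell_r^{d'}$ with $\|\y\|_r\le\|T\y\|_r\le(1+\epsilon)\|\y\|_r$ and}
\begin{equation}\label{eq:embed}
d'\le C_r\,k^{\max\{1,r/2\}}\epsilon^{-2}\log^3(2k/\epsilon).
\end{equation}
See \cite{Tal} for $r<2$ and \cite[Theorem 15.13]{LT} for $r>2$. These bounds are collected in \cite[Section 1.2]{LWW}.

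\begin{proposition}\label{prop:sat}
For $p>1$, all $k,d$, and $0<\epsilon\le1$,
\[
\log\Ncal_\epsilon(k,d)\le Ck^{1+\max\{1,p'/2\}}\epsilon^{-2}\log^4(2k/\epsilon).
\]
\end{proposition}
\begin{proof}
Let $\epsilon\le\frac12$ and apply \eqref{eq:embed} to the range of $\Bb^\top$ in $\ell_{p'}^d$. This gives $\Bb'\in\R{k\times d'}$ with
\[
\|\Bb^\top\ub\|_{p'}\le\|\Bb'^\top\ub\|_{p'}\le(1+\epsilon)\|\Bb^\top\ub\|_{p'}\qquad\text{for all }\ub\in\R{k}.
\]
These seminorms are the support functions of the images $\mathfrak K,\mathfrak K'$ of the $\ell_p$ unit balls under $\Bb,\Bb'$. Hence $\mathfrak K\subset\mathfrak K'\subset(1+\epsilon)\mathfrak K$. If one of the two matrices represents $\y$, the other therefore represents $\y/(1+\epsilon)$ with no larger penalty. Lemma~\ref{lem:compare} gives $\|h_\Bb-h_{\Bb'}\|_\infty\le10\epsilon$. Now apply Proposition~\ref{prop:cover} to $\Hfrak(k,d')$ and rescale $\epsilon$.
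\end{proof}

\subsection{Probability Distribution}\label{sec:prob}

From now on $k=\min\{m,d\}$. The distribution enters the upper bound only through its support. For independent standard Gaussian variables $\gamma_i$ let
\[
\Gcal\coloneqq\sup_{\|\x_1\|_2,\ldots,\|\x_n\|_2\le1}\ \EE\sup_{\Bb\in\R{m\times d}}\frac1n\sum_{i=1}^n\gamma_ih_\Bb(\x_i).
\]
Since $h_{\mathbf0}=0$, symmetrization and the comparison of Rademacher with Gaussian averages \cite{LT} give
\begin{equation}\label{eq:symm}
\EE\Phi_\Xb\le C\Gcal+n^{-1/2}\qquad\text{for all }\PP\in\Pfrak .
\end{equation}
The last term accounts for $\frac12\|\x\|_2^2$. We estimate $\Gcal$ with the Sudakov--Fernique inequality: of two centered Gaussian processes, the one with larger $L_2$ increments has the larger expected supremum.

\begin{lemma}\label{lem:chain}
With the sum taken over the integers $l\ge1$ with $2^l\le4\sqrt n$,
\[
\Gcal\le\frac{C}{\sqrt n}\Big(k+\sum_l2^{-l}\sqrt{\log\Ncal_{2^{-l}}(k,d)}\Big).
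\]
\end{lemma}
\begin{proof}
Every $\Bb\in\R{m\times d}$ factors as $\Ub\Bb'$, where $\Ub\in\R{m\times k}$ has orthonormal columns. Then $h_\Bb(\x)=h_{\Bb'}(\Ub^\top\x)$. Let $\Hfrak_0$ be a maximal subset of $\Hfrak(k,d)$ with mutual distances greater than $n^{-1/2}$. Restricting $h_{\Bb'}$ to $\Hfrak_0$ changes the Gaussian average by at most $n^{-1/2}$.

Let $[h]_l$ be a point nearest to $h$ in a minimal $2^{-l}$-net. Attach an independent standard Gaussian variable to each point of each net, and put $Y_h=\sum_l2^{-l}\gamma_{l,[h]_l}$. For distinct $h,h'\in\Hfrak_0$, the index $l$ with $2^{1-l}<\|h-h'\|_\infty\le2^{2-l}$ occurs in the sum, and $[h]_l\ne[h']_l$. Thus $\EE(Y_h-Y_{h'})^2\ge\|h-h'\|_\infty^2/8$. On the other hand, the Lipschitz property gives
\[
\sum_i\big(h(\Ub^\top\x_i)-h'(\Ub'^\top\x_i)\big)^2\le2n\|h-h'\|_\infty^2+8\sum_i\|(\Ub-\Ub')^\top\x_i\|_2^2 .
\]
With further independent standard Gaussian vectors $\boldsymbol\gamma_i\in\R{k}$, we conclude that
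\[
\EE\sup_{h,\Ub}\sum_i\gamma_ih(\Ub^\top\x_i)\le4\sqrt n\,\EE\max_hY_h+\sqrt8\,\EE\sup_\Ub\Big\langle\Ub,\sum_i\x_i\boldsymbol\gamma_i^\top\Big\rangle_F .
\]
The first expectation on the right is at most $\sum_l2^{-l}\sqrt{2\log\Ncal_{2^{-l}}(k,d)}$. By the Cauchy--Schwarz inequality, the second is at most $\sqrt k\cdot\sqrt{nk}$.
\end{proof}

The Euclidean penalty admits a better estimate.

\begin{proposition}\label{prop:two}
If $p=2$, then $\Gcal\le C\sqrt{k/n}\,\log(2n)$.
\end{proposition}
\begin{proof}
Put $\mathbf M=\Bb\Bb^\top$ and $G_{\Bb,\x}(\tau)=\x^\top\mathbf M(\mathbf M+e^\tau\mathbf I)^{-1}\x\in[0,1]$. Lagrange duality for the constraint $\|\al\|_2\le\rho$ yields
\[
h_\Bb(\x)=\max_{0\le\rho\le1}\Big[\inf_{\tau\in\R{}}\tfrac12\big(G_{\Bb,\x}(\tau)+e^\tau\rho^2\big)-\rho^q\Big].
\]
The infimum is nondecreasing in $\rho$, so the restriction $\rho\ge n^{-1/q}$ changes the value by at most $1/n$. After this restriction, points with $e^\tau>2n^{2/q}$ are worse than $\tau=0$. Since $G_{\Bb,\x}$ is nonincreasing, discarding $e^\tau<1/n$ changes the value by at most $1/(2n)$. Hence $|h_\Bb(\x)-\Psi(G_{\Bb,\x})|\le2/n$ for a fixed functional $\Psi$ that is Lipschitz for the supremum norm on $I=[-\log n,\log(2n^{2/q})]$. As $|I|\ge\log2$, the functional $\Psi$ is $C$-Lipschitz on the Sobolev space $H^1(I)$.

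Let $\varphi(s)=e^s/(1+e^s)^2$, and let $\Pib_s$ be the spectral projector of $\mathbf M$ for the eigenvalues above $e^s$. Then $\|\Pib_s\|_F\le\sqrt k$ and $G_{\Bb,\x}(\tau)=\int\varphi(s-\tau)\,\x^\top\Pib_s\x\,ds$. For independent isonormal Gaussian processes $W_i$ on $H^1(I)$, the Sudakov--Fernique inequality gives
\begin{align*}
\EE\sup_\Bb\sum_i\gamma_i\Psi(G_{\Bb,\x_i})
&\le C\,\EE\sup_\Bb\int\Big\langle\Pib_s,\sum_iW_i\big(\varphi(s-\cdot)\big)\x_i\x_i^\top\Big\rangle_F\,ds\\
&\le C\sqrt{kn}\int\|\varphi(s-\cdot)\|_{H^1(I)}\,ds .
\end{align*}
The last integrand is at most $Ce^{-\operatorname{dist}(s,I)}$, so the integral is at most $C\log(2n)$.
\end{proof}

\subsection{Role of the Constraint Set}\label{sec:constraint}

We turn to lower bounds, and first dispose of the unit norm constraint and of the exponent $q$. Let $0<\delta\le1$. We say that signals $\x_1,\ldots,\x_N$ in the unit ball of $\R{m'}$ are \emph{$\delta$-shattered} by a family of matrices if, for every $\Ifrak\subset\{1,\ldots,N\}$, some member $\Bb$ has the following two properties.
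\begin{itemize}
\item If $i\in\Ifrak$, then $\x_i=\Bb\al$ for some $\al$ with $\|\al\|_p^p\le1$.
\item If $i\notin\Ifrak$, then $\|\x_i-\Bb\al\|_2>\delta$ for all $\al$ with $\|\al\|_p^p\le1+\delta$.
\end{itemize}
For $p>1$ these properties are preserved under \emph{replication}, which replaces a column $\mathbf b$ by $R$ copies of $R^{-1/p'}\mathbf b$. Indeed, by H\"older's inequality and its equality case, this leaves the image of every $\ell_p$-ball unchanged.

\begin{lemma}\label{lem:reduce}
Suppose that $N\ge2$ signals in dimension $m'<m/2$ are $\delta$-shattered by matrices with at most $d/2$ columns, each of norm at most $A$. If $\lambda\ge C\delta^{-2/q}A$, then there is $\PP\in\Pfrak$ such that
\[
\EE\Phi_\Xb\ge C^{-1}\delta^3\min\{1,\sqrt{N/n}\}\qquad\text{for all }n.
\]
\end{lemma}
\begin{proof}
Define $\mu$ by $(2\mu^p)^{q/p}=\delta^2/8$. We work in $\R{m'}\times\R{m'}\times\R{}\subset\R{m}$ with the signals $\tilde\x_i=(\x_i,\x_i,0)/\sqrt2$. Fix $\Ifrak$ and the corresponding $\Bb$. For each column $\mathbf b$ of $\Bb$, give $\lambda\Db$ the two columns
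\[
\Big(\frac{\mathbf b}{\sqrt2\mu},\,\mathbf0,\,s\Big),\qquad\Big(\mathbf0,\,\frac{\mathbf b}{\sqrt2\mu},\,-s\Big),\qquad s=\sqrt{\lambda^2-\|\mathbf b\|_2^2/(2\mu^2)} .
\]
Let all remaining columns equal $(\mathbf0,\mathbf0,\lambda)$. Then $\Db\in\Dfrak$.

If $i\in\Ifrak$, use the coefficients $\mu\al$ on both groups of columns. The last coordinate cancels, so $f_{\tilde\x_i}(\Db)\le\delta^2/8$. If $i\notin\Ifrak$, consider arbitrary coefficients, equal to $\mu\al$ and $\mu\al'$ on the two groups. If $\Bb\al$ or $\Bb\al'$ is farther than $\delta$ from $\x_i$, the quadratic term is at least $\delta^2/4$. Otherwise the penalty is at least $(1+\delta)^{q/p}\delta^2/8$. Hence $f_{\tilde\x_i}(\Db)\ge\delta^2/8+\delta^3/C$.

Let $\PP$ be uniform on the $\tilde\x_i$, and let $Z_i+n/N$ be the number of occurrences of $\tilde\x_i$ in the sample. Since $\sum_iZ_i=0$, the choice $\Ifrak=\{i:Z_i<0\}$ gives $\Phi_\Xb\ge\frac{\delta^3}{Cn}\sum_i|Z_i|$. The variance $V$ of $Z_i$ lies between $n/(2N)$ and $n/N$, and $\EE Z_i^4\le3V^2+V$. By H\"older's inequality, $\EE|Z_i|\ge V^{3/2}(\EE Z_i^4)^{-1/2}\ge V/\sqrt{3V+1}$, which proves the claim.
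\end{proof}

\subsection{Role of the Penalty}\label{sec:read}

In this subsection and the next, $p\ne2$ and $k$ is sufficiently large in terms of $p$ and $q$. We show that minimizing $\|\cdot\|_p$ over an affine space can read any one bit of a long message, in a way that tolerates Euclidean errors.

Put $Q_0=\exp\sqrt{\log k\log\log k}$ and choose a prime $Q\in[Q_0,2Q_0]$. Let $v$ be the largest integer with $16Q^{v+4}\le k$. Then $v\to\infty$ as $k\to\infty$, and
\[
Q^v\ge k/(16Q^5),\qquad v+2\le Q,\qquad v^v\le Q .
\]
The last inequality holds because $v\log v\le\log k\log\log k/\log Q$. All losses below will be of the form $Q^C$.

\paragraph{The code.}
Let $\FF$ be the field with $Q$ elements and $\Tfrak=\{0,\ldots,\lfloor(Q-2)/v\rfloor\}^v\subset\FF^v$. We have
\begin{equation}\label{eq:T}
|\Tfrak|\ge\big((Q-1)/v\big)^v\ge Q^{v-1}/4\ge Q^{-C}k .
\end{equation}
By interpolation, every message $\sigma\colon\Tfrak\to\{0,1\}$ extends to a polynomial $w_\sigma\colon\FF^v\to\FF$ of total degree at most $Q-2$. A univariate polynomial of degree at most $Q-2$ sums to zero over $\FF$. If $\xi$ generates the multiplicative group of $\FF$, it follows that
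\begin{equation}\label{eq:RM}
\sum_{j=0}^{Q-2}w_\sigma\big(\ab+\xi^j(\ub-\ab)\big)=-\sigma(\ab)\qquad\text{for all }\ab\in\Tfrak,\ \ub\in\FF^v .
\end{equation}

\paragraph{The network.}
Given functions $y,\rho\colon\FF^v\to\FF$ and a point $\ab\in\Tfrak$, consider a program with states $(\ub,s)\in\FF^v\times\FF$. It runs for $Q-1$ rounds, each consisting of the $v+2$ steps
\begin{equation}\label{eq:steps}
s\leftarrow s+y(\ub);\qquad s\leftarrow s-\rho(\ub);\qquad u_i\leftarrow a_i+\xi(u_i-a_i)\quad(i=1,\ldots,v).
\end{equation}
There are $\ell=(Q-1)(v+2)\le Q^2$ steps in total. Each is a bijection of the states and acts on one designated coordinate.

Form a graph with $\ell+1$ layers, each a copy of the state space. Join every state to the $Q$ states of the next layer that agree with it outside the designated coordinate. This graph does not depend on $(y,\rho,\ab)$. An edge is \emph{on} if it follows the program, and \emph{off} otherwise. The on edges form vertex-disjoint paths through all layers. Subdivide each edge into two arcs, both directed towards the new midpoint, which inherit its status. The number of arcs is
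\[
E=2\ell Q^{v+2}\le2Q^{v+4}\le k/8,
\]
and exactly $E/Q$ of them are on.

A \emph{potential} is a real function $\pi$ on the vertices that equals $1$ on the states $(\ub,0)$ of the first layer and $0$ on the states $(\ub,0)$ of the last layer. Let $\nabla_e\pi$ be its value at the head of the arc $e$ minus its value at the tail. If $y-\rho=w_\sigma$, then by \eqref{eq:RM} the program maps $(\ub,0)$ to $(\ub,-\sigma(\ab))$. This has two consequences.
\begin{itemize}
\item[(P1)] If $\sigma(\ab)=1$, some potential has $\nabla_e\pi\in\{0,1\}$ for all arcs and $\nabla_e\pi=0$ for all on arcs. To see this, assign $1$ to the states on the paths that start with $s=0$, and $0$ to the other states. Give each midpoint the larger value of its two neighbors.
\item[(P0)] If $\sigma(\ab)=0$, every potential has $|\nabla_e\pi|\ge1/(2Q^2)$ for at least $Q^v$ on arcs. Indeed, it drops from $1$ to $0$ along each of $Q^v$ disjoint paths with $2\ell$ arcs.
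\end{itemize}

\paragraph{The switches.}
We attach two real coordinates to every arc. Let $\Vfrak\subset\R{2E}$ be the affine space of all vectors with blocks $(\nabla_e\pi,-\nabla_e\pi)$, where $\pi$ is a potential. The control vector $\cb=\cb(y,\rho,\ab)\in\R{2E}$ has the block $\cb^\on$ or $\cb^\off$ according to the status of the arc. For $\star\in\{\on,\off\}$ put
\[
\psi_\star(\tau)=\|\cb^\star+(\tau,-\tau)\|_p^p-\|\cb^\star\|_p^p .
\]
With a parameter $M\ge2$, the blocks are chosen as follows.
\[
\begin{array}{c|cc|cc}
 & \cb^\on & \cb^\off & \psi_\on(\tau) & \psi_\off(1)\\ \hline
p\le1 & (0,0) & (0,1) & 2|\tau|^p & 0\\
1<p<2 & (0,0) & (M,M) & 2|\tau|^p & \le2(M-1)^{p-2}\\
p>2 & (M,M) & (0,0) & \ge pM^{p-2}\tau^2 & 2
\end{array}
\]
The estimate in the second row is Taylor's formula. The one in the third row follows from $|M+\tau|^p+|M-\tau|^p\ge2(M^2+\tau^2)^{p/2}$. Both functions $\psi_\star$ are nonnegative on $\R{}$, by subadditivity for $p\le1$ and by convexity for $p>1$. Let $\kappa=\inf\{\psi_\on(\tau):|\tau|\ge1/(2Q^2)\}$. Because $p\ne2$, we can fix $M\le Q^C$ so that
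\begin{equation}\label{eq:kappa}
\psi_\off(1)\le\kappa/(4Q^4),\qquad Q^{-C}\le\kappa\le Q^C .
\end{equation}

\begin{lemma}\label{lem:read}
There are $b\in[0,Q^C]$ and $\zeta\in[Q^{-C},1]$ such that the following holds for all $\sigma$, $\rho$, $\ab$ and $\cb=\cb(w_\sigma+\rho,\rho,\ab)$.
\begin{itemize}
\item[(i)] If $\sigma(\ab)=1$, some $\z\in\cb+\Vfrak$ satisfies $\|\z\|_p^p\le bE$.
\item[(ii)] If $\sigma(\ab)=0$, every $\z$ within Euclidean distance $\zeta\sqrt E$ of $\cb+\Vfrak$ satisfies $\|\z\|_p^p\ge(b+\zeta)E$.
\end{itemize}
\end{lemma}
\begin{proof}
The number $b_0=\|\cb\|_p^p/E$ does not depend on $(\sigma,\rho,\ab)$, because the number of on arcs is fixed. With $b=b_0+\psi_\off(1)$, part (i) follows from (P1).

For (ii), put $R=2M^p+\kappa$ and $T(\cdot)=\min\{\|\cdot\|_p^p,R\}$ on $\R{2}$. Let $\z'\in\cb+\Vfrak$ be nearest to $\z$. Each block satisfies $T(\z'_e)\ge\|\cb_e\|_p^p$. By (P0), at least $Q^v$ blocks exceed this bound by $\kappa$ or more. With \eqref{eq:kappa} we get
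\[
\sum_eT(\z'_e)\ge b_0E+Q^v\kappa\ge\Big(b_0+\frac{\kappa}{2Q^4}\Big)E\ge\Big(b+\frac{\kappa}{4Q^4}\Big)E .
\]
Moreover $|T(\z_e)-T(\z'_e)|\le CR\|\z_e-\z'_e\|_2^{\min\{p,1\}}$. Jensen's inequality therefore gives
\[
\frac{\|\z\|_p^p}{E}\ge\frac1E\sum_eT(\z_e)\ge b+\frac{\kappa}{4Q^4}-CR\,\zeta^{\min\{p,1\}} .
\]
This is at least $b+\zeta$ for a suitable $\zeta=Q^{-C}$.
\end{proof}

\subsection{Role of the Number of Atoms}\label{sec:store}

We now let $J$ atoms share one network, each atom holding its own message. Split the control vector as
\[
\cb(y,\rho,\ab)=\cb'(y)+\cb''(\rho,\ab).
\]
For an arc that belongs to the first step of a round and to the edge $(\ub,s)\to(\ub,s+s')$, the block of $\cb'(y)$ is $(\mathbf1[y(\ub)=s']-1/Q)(\cb^\on-\cb^\off)$. All other blocks of $\cb'(y)$ vanish. The remainder $\cb''$ does not depend on $y$, and its entries lie in $[0,M]$.

For a table of messages $\Sigma=(\sigma_1,\ldots,\sigma_J)$ and masks $\rho_1,\ldots,\rho_J\colon\FF^v\to\FF$, let $\Zb_\Sigma\in\R{2E\times J}$ have the columns $\cb'(w_{\sigma_j}+\rho_j)$. The masks serve to keep this matrix small. Put $\hat p=\min\{2,\max\{1,p\}\}$, and let $r\in[2,\infty]$ be the exponent conjugate to $\hat p$.

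\begin{lemma}\label{lem:mask}
There is $\Gamma\le Q^C$, independent of $J$, with the following property. If $J^{1/r}\le Q^{v/2}$, the masks can be chosen so that $\|\Zb_\Sigma\|_{\hat p\to2}\le\Gamma\sqrt E$ for at least half of all tables $\Sigma$.
\end{lemma}
\begin{proof}
Fix $\Sigma$ and draw the masks independently and uniformly. For $s'\in\FF$, let $\mathbf Y_{s'}$ be the $Q^v\times J$ matrix with entries $\mathbf1[w_{\sigma_j}(\ub)+\rho_j(\ub)=s']-1/Q$. For fixed $s'$ these entries are independent, centered and bounded by $1$. Every such matrix satisfies
\[
\EE\|\mathbf Y_{s'}\|_{\hat p\to2}=\EE\|\mathbf Y_{s'}^\top\|_{2\to r}\le C\max\{Q^{v/2},J^{1/r}\}.
\]
This is trivial for $r=\infty$, and is the theorem of Bennett, Goodman and Newman \cite{BGN} for $2\le r<\infty$. Each nonzero row of $\Zb_\Sigma$ is a row of some $\mathbf Y_{s'}$, multiplied by a number of modulus at most $M$. Each row is used at most $4Q^2$ times. Thus $\|\Zb_\Sigma\|_{\hat p\to2}\le2QM\sum_{s'}\|\mathbf Y_{s'}\|_{\hat p\to2}$, which has expectation at most $CQ^2M\sqrt E$. Apply Markov's inequality and average over $\Sigma$.
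\end{proof}

Define the exponent
\begin{equation}\label{eq:nu}
\nu\coloneqq\max\{\tfrac12,\ 1-\tfrac1p,\ \tfrac1p-\tfrac12\}.
\end{equation}

\begin{proposition}\label{prop:shatter}
Let $p\ne2$. If $p\le1$, assume $\log d\le Q^{-C}k$. Then there are $N\ge Q^{-C}kd_*$ signals in a dimension $m'<m/2$ that are $Q^{-C}$-shattered by matrices with at most $d/2$ columns, each of norm at most $Q^Ck^\nu d^{-(1-1/p)_+}$.
\end{proposition}
\begin{proof}
We use parameters $0<\delta\le\omega\le1/(b+1)$. They are fixed in Step~3, depend only on $p,b,\zeta,\Gamma$, and are at least $Q^{-C}$.

\emph{Step 1: addresses.} Put
\[
J=\begin{cases}
\lfloor d/4\rfloor, & p\le1,\\
\big\lfloor\min\{d/4,\ (\delta^2Q^{v-2}/(4r))^{r/2}\}\big\rfloor, & 1<p<2,\\
Q^v, & p>2 .
\end{cases}
\]
For large $k$ we have $J\ge2$, $Q^{-C}d_*\le J\le d/4$ and $J^{1/r}\le Q^{v/2}$. Choose a matrix $\mathbf S$ with unit columns $\sv_1,\ldots,\sv_J\in\R{Q^v}$ as follows. For $p>2$ it is the identity. For $p<2$, Hoeffding's inequality and a union bound provide normalized sign vectors whose pairwise inner products are at most $2\sqrt{Q^{-v}\log J}$ in modulus. Then
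\begin{equation}\label{eq:address}
\big\|(\langle\sv_i,\sv_j\rangle)_{i\ne j}\big\|_r\le2J^{1/r}\sqrt{Q^{-v}\log J}\le\delta\qquad\text{for every }j.
\end{equation}
The last inequality follows from the assumption on $d$ if $p\le1$, and from $\log J\le rQ^2$ if $1<p<2$.

\emph{Step 2: signals and matrices.} Fix masks as in Lemma~\ref{lem:mask}, and call $\Sigma$ good if it satisfies the bound stated there. Pick $\z_0\in\Vfrak$ with entries in $[-1,1]$, and let $\Pib$ be the orthogonal projector with kernel $\Vfrak-\z_0$. We write coefficient vectors as $(\al,(\omega/E)^{1/p}\z)\in\R{J}\times\R{2E}$. The $p$-th power of the $\ell_p$-norm of such a vector is its \emph{weight} $\|\al\|_p^p+\omega\|\z\|_p^p/E$. For $j\le J$ and $\ab\in\Tfrak$ define
\begin{align*}
\Bb_\Sigma\big(\al,(\omega/E)^{1/p}\z\big)&=\big(\mathbf S\al,\ E^{-1/2}\Pib(\z-\Zb_\Sigma\al)\big),\\
\x_{j,\ab}&=\big(\sv_j,\ E^{-1/2}\Pib(\cb''(\rho_j,\ab)+\z_0)\big).
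\end{align*}
The signals do not depend on $\Sigma$ and have norm at most $3M$. Their dimension is $m'=Q^v+2E\le3k/8$.

If $\sigma_j(\ab)=1$, take $\al=\eb_j$ and the vector $\z$ from Lemma~\ref{lem:read}(i). This represents $\x_{j,\ab}$ exactly, with weight at most $1+\omega b$.

\emph{Step 3: the case $\sigma_j(\ab)=0$.} Let $\Sigma$ be good. Suppose that some coefficient vector of weight at most $1+\omega(b+\zeta/2)\le2$ represents $\x_{j,\ab}$ with error at most $\delta$. We claim that
\begin{equation}\label{eq:localize}
|\alpha_j|^p\ge1-C\delta,\qquad\|\al-\eb_j\|_{\hat p}\le C\sqrt{\omega(b+1)} .
\end{equation}
For $p>2$ this follows from $\|\al-\eb_j\|_2=\|\mathbf S\al-\sv_j\|_2\le\delta$. For $p<2$, take the inner product of $\mathbf S\al-\sv_j$ with $\sv_j$. By \eqref{eq:address} and $\|\al\|_{\hat p}\le\|\al\|_p\le2^{1/p}$, we obtain $|\alpha_j-1|\le C\delta$, which gives the first inequality. The bound on the weight then yields $\sum_{i\ne j}|\alpha_i|^p\le\omega(b+1)+C\delta$. Since $1/p>1/2$, the second inequality follows.

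Let $\cb=\cb(w_{\sigma_j}+\rho_j,\rho_j,\ab)=\Zb_\Sigma\eb_j+\cb''(\rho_j,\ab)$. The distance from $\z$ to $\cb+\Vfrak$ is
\[
\|\Pib(\z-\cb-\z_0)\|_2\le\delta\sqrt E+\|\Zb_\Sigma(\al-\eb_j)\|_2\le\big(\delta+C\Gamma\sqrt{\omega(b+1)}\big)\sqrt E .
\]
First fix $\omega$ so that $C\Gamma\sqrt{\omega(b+1)}\le\zeta/2$. Then fix $\delta\le\omega\zeta/4$ so that the term $C\delta$ in \eqref{eq:localize} is less than $\omega\zeta/2$. Both can be taken at least $Q^{-C}$. Now Lemma~\ref{lem:read}(ii) applies, so the weight is at least
\[
1-C\delta+\omega(b+\zeta)>1+\omega(b+\zeta/2).
\]
This is a contradiction, so no such coefficient vector exists.

\emph{Step 4: shattering.} We have $(1+\omega b)(1+\delta)\le1+\omega(b+\zeta/2)$. Divide the signals by $3M$ and multiply the matrices by $(1+\omega b)^{1/p}/(3M)$. Each good $\Sigma$ then realizes the set $\{(j,\ab):\sigma_j(\ab)=1\}$ in the sense of Section~\ref{sec:constraint}, with parameter $\delta/(3M)$. These sets make up at least half of all subsets of an index set of size $J|\Tfrak|$. By the Sauer--Shelah lemma, they induce all subsets of some set of $N=\lfloor J|\Tfrak|/2\rfloor$ indices. By \eqref{eq:T}, $N\ge Q^{-C}kd_*$.

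\emph{Step 5: column norms.} The first $J$ columns have norm at most $Q^C$, and the other $2E$ columns have norm at most $Q^CE^{1/p-1/2}$. Since $J+2E\le d/2$, this settles the case $p\le1$. For $p>1$, replicate each column of the first group $\lfloor d/(4J)\rfloor$ times and each column of the second group $\lfloor d/(8E)\rfloor$ times. This gives at most $d/2$ columns, each of norm at most
\[
Q^Cd^{-1/p'}\max\{J^{1/p'},E^{1/2}\}\le Q^Cd^{-1/p'}k^\nu .\qedhere
\]
\end{proof}

\subsection{Main Result}\label{sec:main}

Recall that $k=\min\{m,d\}$ and $L=\lambda d^{(1-1/p)_+}$, and that $d_*$ and $\nu$ are given by \eqref{eq:dstar} and \eqref{eq:nu}.

\begin{theorem}\label{thm:main}
For all $p,q\in(0,\infty)$ there are constants $C$ and $k_0$, depending only on $p$ and $q$, with the following properties.

\emph{(i) Upper bound.} For all $m,d,n\ge1$, $\lambda>0$, $t\ge0$ and $\PP\in\Pfrak$, we have $\EE\Phi_\Xb\le C\sqrt{\beta/n}$, and with probability at least $1-e^{-t}$
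\[
\sup_{\Db\in\Dfrak}\big|F_\Xb(\Db)-\EE_{\x\sim\PP}f_\x(\Db)\big|\le C\sqrt{\frac\beta n}+\sqrt{\frac{t}{8n}} .
\]
Here $\beta$ may be any applicable one of
\begin{align}
\beta&=kd\,\log\big(2kd^{(1-1/p)_+}\big) && \text{for every }p,\label{eq:b1}\\
\beta&=kd_*\log^6\big(2\min\{d,n\}\big) && \text{for }p>1,\ p\ne2,\label{eq:b2}\\
\beta&=k\log^2(2n) && \text{for }p=2.\label{eq:b3}
\end{align}

\emph{(ii) Lower bound.} Let $k\ge k_0$ and $\Lambda\coloneqq\exp\big(C\sqrt{\log k\log\log k}\big)=k^{o(1)}$. Suppose that $L\ge\Lambda k^\nu$, and, if $p\le1$, that $\log d\le k/\Lambda$. Then there is $\PP\in\Pfrak$ such that, for every $n\ge1$,
\[
\EE\sup_{\Db\in\Dfrak}\big|F_\Xb(\Db)-\EE_{\x\sim\PP}f_\x(\Db)\big|\ge\frac1\Lambda\min\Big\{1,\sqrt{\frac{kd_*}{n}}\Big\}.
\]
\end{theorem}

Up to logarithms, $kd_*/\epsilon^2$ samples therefore suffice for expected accuracy $\epsilon$. Under the hypotheses of (ii), and for $\epsilon<1/\Lambda$, at least $kd_*/(\Lambda\epsilon)^2$ samples are necessary. For $n\ge md$, the logarithm in \eqref{eq:b1} is at most $\log(2n)$. Hence (i) is never weaker than \eqref{eq:old}, apart from the constant.

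\begin{proof}
(i) Changing one sample changes $\Phi_\Xb$ by at most $1/(2n)$. By McDiarmid's inequality, $\Phi_\Xb\le\EE\Phi_\Xb+\sqrt{t/(8n)}$ with probability at least $1-e^{-t}$. In view of \eqref{eq:symm}, it remains to bound $\Gcal$. Lemma~\ref{lem:chain} and Proposition~\ref{prop:cover} give \eqref{eq:b1}, and Proposition~\ref{prop:two} gives \eqref{eq:b3}.

For \eqref{eq:b2} we may assume $n\ge kd_*$, because $\Phi_\Xb\le\frac12$. If $d_*=d$, the claim follows from \eqref{eq:b1}. Otherwise $d_*=k^{\max\{1,p'/2\}}$. Put $n_0=\min\{d,n\}\ge k$ and split the sum in Lemma~\ref{lem:chain}. There are at most $C\log(2n_0)$ indices with $2^l\le4\sqrt{n_0}$. By Proposition~\ref{prop:sat}, each of them contributes at most $C\sqrt{kd_*}\log^2(2n_0)$. Further indices exist only if $n_0=d$. By Proposition~\ref{prop:cover}, they contribute at most
\[
C\sum_{2^l>4\sqrt d}2^{-l}\sqrt{kd\log(2^{l+1}d)}\le C\sqrt{k\log(2d)} .
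\]
Since $k\le\sqrt{kd_*}$, this proves \eqref{eq:b2}.

(ii) For $p\ne2$, insert Proposition~\ref{prop:shatter} into Lemma~\ref{lem:reduce}. The condition on $\lambda$ becomes $L\ge Q^Ck^\nu$, and the conclusion is $\EE\Phi_\Xb\ge Q^{-C}\min\{1,\sqrt{kd_*/n}\}$. A suitable constant in the definition of $\Lambda$ makes $\Lambda$ larger than all the factors $Q^C$ involved.

For $p=2$, let $N=\lfloor(k-1)/2\rfloor$. The standard basis of $\R{N}$ is $\frac12$-shattered by the diagonal matrices with entries in $\{0,1\}$. Replicating each column $\lfloor d/(2N)\rfloor$ times reduces the column norms to at most $C\sqrt{k/d}$. Lemma~\ref{lem:reduce} gives the claim, even with a constant in place of $\Lambda$.
\end{proof}

We illustrate the theorem on both sides of $p=1$, for $d\ge m$.

\begin{example}
Let $p=3/2$. The estimate \eqref{eq:old} asks for more than $md/\epsilon^2$ samples. By \eqref{eq:b2}, $Cm^{5/2}\epsilon^{-2}\log^6(2m/\epsilon)$ samples suffice for expected accuracy $\epsilon\le1$, whatever $d$ and $\lambda$ are. For any fixed $\lambda$ and large $m$, the condition on $L$ holds for all large $d$, so the exponent $5/2$ cannot be lowered. The corresponding exponents for $p=4/3$, $p=2$ and $p=3$ are $3$, $1$ and $2$.
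\end{example}

\begin{example}
Let $p\le1$. Then $\EE\Phi_\Xb\le C\sqrt{md\log(2m)/n}$ for every $\lambda$. Here no saturation takes place at any polynomial size. For $\lambda\ge\Lambda m^{1/p-1/2}$ and $n\ge md$, the bound is attained up to a factor $m^{o(1)}$ for all $d\le e^{m/\Lambda}$.
\end{example}

\section{Conclusion}

For dictionaries with unit norm atoms, signals in the unit ball and penalty $\|\al/\lambda\|_p^q$, the worst-case uniform deviation is governed by $kd_*$ rather than by the number of parameters. The weight $\lambda$ does not enter the upper bound. For $p>1$ the dependence on the number of atoms saturates, at a level that is discontinuous at $p=2$. We have not determined whether the factor $\Lambda$ and the logarithms can be removed, nor the sharp rate for $L$ below the threshold in Theorem~\ref{thm:main}(ii). The lower bound concerns the uniform deviation, and makes no claim about the excess risk of a particular learning algorithm.

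\end{document}
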